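# The 1-Laplacian Spectrum of Random Graphs: Density and Spacings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the spectrum of the graph 1-Laplacian on the random graph $G(n,p)$, for $np\gg\log n$ and $p$ bounded away from $1$. Up to a vanishing proportion, the eigenvalues are given by the slopes of the lattice points in a thin strip around a parabola. There are $(c+o(1))n^{7/2}p^{3/2}(1-p)^{1/2}$ distinct eigenvalues, their limiting density is the ground state energy of a Sherrington–Kirkpatrick model, and their spacings obey the averaged three-gap law. The same method shows that the largest number of eigenvalues of a graph on $n$ vertices has order $n^4$, and that the smallest possible distance between two of them is $(8+o(1))n^{-4}$.

## 1 Introduction

The graph 1-Laplacian $\Delta_1$ turns the Cheeger cut into an eigenvalue problem [1, 2]. Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,n\}$ with degrees $d_i>0$. A number $\mu$ and a vector $\mathbf x\ne0$ form an *eigenpair* of $\Delta_1$ if there are numbers $z_{ij}=-z_{ji}\in\operatorname{Sgn}(x_i-x_j)$ with
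$$\sum_{j\sim i}z_{ij}\in\mu d_i\operatorname{Sgn}(x_i),\qquad i\in V.\tag{1.1}$$
Here $\operatorname{Sgn}(t)=\{t/|t|\}$ for $t\neq0$ and $\operatorname{Sgn}(0)=[-1,1]$. We write $\sigma(G)\subset[0,1]$ for the set of eigenvalues, and always count them without multiplicity. If $G$ is connected, the least positive one is the Cheeger constant.

Chang, Shao and Zhang [3, Theorems 4 and 5] proved that every eigenvalue is the ratio of a cut size to a volume. They deduced that distinct eigenvalues are at least $4/(n^2(n-1)^2)$ apart, which allows up to $O(n^4)$ of them. The examples in the literature are far from this bound. The minimax principle supplies at most $n$ eigenvalues, and paths, cycles and complete graphs have $O(n)$ [2, 4]. Zhang [5] found infinitely many graphs with more eigenvalues than vertices. See [6] for a survey, and [7] for eigenvalue counts for $p$-Laplacians of weighted graphs.

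We ask: *what is the spectrum of $\Delta_1$ on a typical graph?* For the adjacency matrix, the answer begins with Wigner's semicircle law. For $\Delta_1$ the question does not seem to have been raised.

The answer involves the function
$$\mathcal P(\alpha)=\lim_{n\to\infty}n^{-3/2}\,\mathbb E\max_{|A|=\lfloor\alpha n\rfloor}\mathbf u_A^T\Gamma\mathbf u_A,\qquad \mathbf u_A=\mathbf 1_A-\tfrac{|A|}{n}\mathbf 1,\tag{1.2}$$
where $A\subset V$ and $\Gamma$ is a GOE matrix. We prove that for $G=G(n,p)$ and every interval $\mathcal J$,
$$\frac{|\sigma(G)\cap\mathcal J|}{n^{7/2}p^{3/2}(1-p)^{1/2}}\longrightarrow\int_{\mathcal J\cap[1/2,1]}\mathcal P(\mu)\,d\mu\quad\text{in probability}.\tag{1.3}$$
In particular, almost all graphs have order $n^{7/2}$ eigenvalues. We also find the limiting distribution of the spacings. Its density equals $6/\pi^2$ on $[0,1]$, so it is neither the Poisson law nor a law with level repulsion. Both results follow from Theorem 1, which describes the spectrum fraction by fraction. Finally, we show that the bound $O(n^4)$ is attained, and that the asymptotically best constant in the gap estimate of [3] is $8$.

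The closest probabilistic work concerns extremal cuts. Dembo, Montanari and Sen [8] expressed the extremal bisections of random graphs through the Sherrington–Kirkpatrick (SK) model, and Jagannath and Sen [9] treated unbalanced cuts. Here we have to realize the intermediate cut sizes exactly, with exactly prescribed volume, by sets which solve (1.1). The plan of approximating first and correcting by exchanges of vertices afterwards is familiar from work on sizes of induced subgraphs [10, 11, 12].

After fixing notation, we describe the spectrum in Section 2. Section 3 derives the two limit laws, Section 4 treats the extremal problems, and Section 5 contains closing remarks.

### 1.1 Notations and definitions

- For $A\subset V$, let $e(A)$ be the number of edges inside $A$, let $\partial A$ be the set of edges leaving $A$, and let $d_A(i)$ be the number of neighbours of $i$ in $A$. Put $\operatorname{vol}(A)=\sum_{i\in A}d_i=2e(A)+|\partial A|$ and $\delta=\operatorname{vol}(V)=2|E|$.
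- $M$ is the adjacency matrix, $J$ is the all-ones matrix, and $\|\cdot\|$ is the Euclidean or operator norm. The symmetric matrix $\Gamma$ has independent centred Gaussian entries on and above the diagonal, of variance $2$ on the diagonal and $1$ elsewhere.
- For random graphs we always assume
$$np/\log n\to\infty,\qquad\limsup p<1,\tag{1.4}$$
and we put $d=np$ and $w=n^{3/2}\sqrt{p(1-p)}\asymp n\sqrt d$. "Whp" means with probability tending to $1$.

**Definition 1.** Let $\Omega=\{(u,v)\in(0,1]^2:u+v>1\}$. For a bounded continuous function $f$ on $[0,\infty)$, put
$$\Psi_f(u,v)=\frac1{uv}\int_0^1\Big[(1-u)f\Big(\frac\tau v\Big)+(1-v)f\Big(\frac{1-\tau}u\Big)+(u+v-1)f\Big(\frac\tau v+\frac{1-\tau}u\Big)\Big]d\tau .$$
The *averaged three-gap law* $\nu$ is defined by $\int f\,d\nu=\frac6{\pi^2}\iint_\Omega\Psi_f\,du\,dv$.

Since $\iint_\Omega(uv)^{-1}=\pi^2/6$, this is a probability measure. On $[0,1]$, each of the first two terms contributes the density $3/\pi^2$, and the third contributes nothing. The law $\nu$ is known as the limiting gap distribution of the sequence $k\theta \bmod 1$, averaged over $\theta$; see [13, 14].

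## 2 Spectrum of $\Delta_1$ on random graphs

We first give conditions under which $\mathbf 1_A$ is an eigenvector. We then determine which pairs $(e(A),\operatorname{vol}(A))$ occur.

### 2.1 Binary eigenvectors

**Lemma 1** (Theorems 4 and 6 in [3]). *Every nonzero eigenvalue equals $1-2e(A)/\operatorname{vol}(A)$ for some $A$ with $0<\operatorname{vol}(A)\le\delta/2$.*

*Proof.* We may assume that $A=\{i:x_i>0\}$ is nonempty. Summing (1.1) over $A$ gives $|\partial A|=\mu\operatorname{vol}(A)$. Summing over $A^c$ gives $|\partial A|\le\mu\operatorname{vol}(A^c)$. ∎

The next lemma is a flow criterion of the kind used for calibrable sets; compare [15].

**Lemma 2.** *Let $A\neq\emptyset$ and $\lambda=2e(A)/\operatorname{vol}(A)$. Suppose that for both $S=A$ and $S=A^c$,*
$$2e(S)-2e(S\setminus T)\ge\lambda\operatorname{vol}(T)\qquad\text{for all }T\subset S.\tag{2.1}$$
*Then $(1-\lambda,\mathbf 1_A)$ is an eigenpair.*

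*Proof.* Give each edge outside $\partial A$ a supply of $2$, to be divided between its ends, and give vertex $i$ the demand $\lambda d_i$. Then (2.1) is Hall's condition. By the max-flow min-cut theorem, there are $t_{ij}\ge0$ on these edges with $t_{ij}+t_{ji}=2$ and $t_i:=\sum_jt_{ij}\ge\lambda d_i$.

Choose a solution minimizing $\sum t_{ij}^2$. Then $t_i\le d_i$ for all $i$. Otherwise some $t_{ij}$ exceeds $1$, and moving a small amount from $t_{ij}$ to $t_{ji}$ gives a better solution. Moreover $t_i=\lambda d_i$ on $A$, because $\sum_{i\in A}t_i=2e(A)=\lambda\operatorname{vol}(A)$.

Put $z_{ij}=1-t_{ij}$ inside $A$, $z_{ij}=t_{ij}-1$ inside $A^c$, and $z_{ij}=-z_{ji}=1$ for $i\in A$, $j\notin A$. Then $\sum_jz_{ij}$ equals $d_i-t_i=(1-\lambda)d_i$ on $A$, and $t_i-d_i\in[-(1-\lambda)d_i,0]$ on $A^c$. ∎

**Lemma 3.** *For every $\varepsilon>0$ there is $\eta=\eta(\varepsilon)>0$ with the following property. Suppose that $|d_i-d|\le\eta d$ for all $i$ and that $\|M-pJ\|\le\eta d$. Let $\alpha\in[\varepsilon,\frac12-\varepsilon]$ and $\big||A|/n-\alpha\big|\le\eta$. If every vertex has at least $\frac35\alpha d$ neighbours on its own side of the cut $(A,A^c)$, then $\mathbf 1_A$ is an eigenvector with eigenvalue $1-2e(A)/\operatorname{vol}(A)$.*

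*Proof.* Implied constants depend only on $\varepsilon$. For all sets $S,T$ we have $\big|\mathbf 1_T^TM\mathbf 1_S-p|T||S|\big|\le\eta d\sqrt{|T||S|}$. In particular,
$$2e(B)/\operatorname{vol}(B)=|B|/n+O(\eta)\qquad(B\ne\emptyset).\tag{2.2}$$
Thus the right side of (2.1) is $(\alpha+O(\eta))d|T|$. The left side is $2\sum_{i\in T}d_S(i)-2e(T)$. There are three cases.

- If $|T|\le\alpha n/10$, the left side is at least $(\frac65\alpha-\frac1{10}\alpha-\eta)d|T|$.
- If $|T|>\alpha n/10$ and $S=A$, then (2.1) says that $2e(B)\le\lambda\operatorname{vol}(B)$ for $B=A\setminus T$. Here $|B|/n\le\frac9{10}\alpha+\eta$, and (2.2) applies.
- If $|T|>\alpha n/10$ and $S=A^c$, the left side is at least $\sum_{i\in T}d_S(i)\ge(1-\alpha-O(\eta))d|T|$, and $1-\alpha\ge\alpha+2\varepsilon$.

In each case (2.1) holds for small $\eta$. ∎

### 2.2 Properties of $\mathcal P$

The function $\mathcal P$ is the ground state energy of an SK model whose spins take the values $1-\alpha$ and $-\alpha$ and sum to zero. Parisi formulas for general bounded spins are given in [16], but we do not need them. The proofs in this subsection use standard methods: Guerra–Toninelli superadditivity [17] and Lindeberg replacement [18]. Let
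$$P_*=\lim_{n\to\infty}\tfrac12n^{-3/2}\,\mathbb E\max_{\mathbf s\in\{\pm1\}^n}\mathbf s^T\Gamma\mathbf s\approx0.7632$$
be the Parisi constant (see [8]).

If $Y$ is symmetric and $\|\mathbf u\|,\|\mathbf v\|\le\sqrt n/2$, then
$$|\mathbf u^TY\mathbf u-\mathbf v^TY\mathbf v|\le\sqrt n\,\|Y\|\,\|\mathbf u-\mathbf v\|.\tag{2.3}$$
We use this together with $\|\mathbf u_A\|\le\sqrt n/2$, $\|\mathbf u_A-\mathbf u_B\|^2\le|A\triangle B|$ and $\mathbb E\|\Gamma\|^2=O(n)$.

**Lemma 4.** *The limit (1.2) exists uniformly on $[0,1]$, and $\mathcal P$ is continuous. Moreover $\mathcal P(1-\alpha)=\mathcal P(\alpha)$, $\mathcal P(\frac12)=P_*/2$, and $\mathcal P(\alpha)\ge P_*\alpha^{3/2}$ for $\alpha\le\frac12$.*

*Proof.* Let $\mathcal P_n(\alpha)$ be the expression under the limit. It is bounded, and (2.3) gives $|\mathcal P_n(\alpha)-\mathcal P_n(\alpha')|=O\big((|\alpha-\alpha'|+1/n)^{1/2}\big)$. It therefore suffices to prove convergence for rational $\alpha$.

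Let $n=n_1+n_2$ with $\alpha n_1$ and $\alpha n_2$ integers. Split $V$ into blocks of sizes $n_1,n_2$, and restrict to sets with $\alpha n_i$ elements in block $i$. Write $\mathbf u_A=(\mathbf u_1,\mathbf u_2)$. With independent GOE matrices $\Gamma_1,\Gamma_2$, compare the processes
$$n^{-1/2}\mathbf u_A^T\Gamma\mathbf u_A\qquad\text{and}\qquad\sum_{i=1,2}n_i^{-1/2}\mathbf u_i^T\Gamma_i\mathbf u_i .$$
Their variances agree. With $r_i=\langle\mathbf u_i,\mathbf u_i'\rangle$, their covariances satisfy $2(r_1+r_2)^2/n\le2r_1^2/n_1+2r_2^2/n_2$. Slepian's inequality gives $n\mathcal P_n\ge n_1\mathcal P_{n_1}+n_2\mathcal P_{n_2}$. By Fekete's lemma, $\mathcal P_n(\alpha)$ converges along the multiples of the denominator of $\alpha$. Deleting $O(1)$ vertices changes $\mathcal P_n(\alpha)$ by $O(n^{-1/2})$, by (2.3). Hence the whole sequence converges.

The symmetry follows from $\mathbf u_{A^c}=-\mathbf u_A$. For $\alpha=\frac12$ and even $n$, the vectors $2\mathbf u_A$ are the balanced sign vectors. The unconstrained maximizer of $\mathbf s^T\Gamma\mathbf s$, taken with a random sign, is uniform on the cube. It can be balanced by $O(\sqrt n)$ sign changes on average, so (2.3) gives $\mathcal P(\frac12)=P_*/2$.

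For the lower bound, take $k=\lfloor\alpha n\rfloor$ disjoint pairs of vertices, and let $A$ consist of one vertex from each pair. Then $\mathbf u_A=\bar{\mathbf u}+2^{-1/2}\sum s_i\mathbf f_i$, with a fixed $\bar{\mathbf u}$, orthonormal $\mathbf f_i$ and arbitrary signs $s_i$. The average of $\mathbf u_A^T\Gamma\mathbf u_A$ over $\mathbf s$ and $-\mathbf s$ is $\bar{\mathbf u}^T\Gamma\bar{\mathbf u}+\frac12\mathbf s^T\Gamma'\mathbf s$, where $\Gamma'$ is a GOE matrix of order $k$. Maximize over $\mathbf s$ and take expectations. ∎

Put $W=M-pJ$ and $H(A)=\mathbf u_A^TW\mathbf u_A$.

**Lemma 5.** *There is an absolute constant $C$ such that whp $G(n,p)$ satisfies, uniformly in $i$, $A$ and $k$,*
$$d_i=(1+o(1))d,\qquad\|W\|\le C\sqrt d,\tag{2.4}$$
$$2e(A)-\operatorname{vol}(A)^2/\delta=H(A)+O(n),\tag{2.5}$$
$$\max_{|A|=k}H(A)=(\mathcal P(k/n)+o(1))w,\qquad\min_{|A|=k}H(A)=-(\mathcal P(k/n)+o(1))w.\tag{2.6}$$

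*Proof.* The degree estimate is Chernoff's bound. By [19, Theorem 5.2], $\|M-\mathbb EM\|=O(\sqrt{np})$ whp whenever $np\ge\log n$. This gives (2.4).

Let $\mathbf d=M\mathbf 1$. The matrix $M-\mathbf d\mathbf d^T/\delta$ annihilates $\mathbf 1$, and $J\mathbf u_A=0$. So the left side of (2.5) equals $H(A)-(\mathbf 1^TW\mathbf u_A)^2/\delta$, and the last term is $O(n)$ by (2.4).

For (2.6), fix $\alpha$ and let $k=\lfloor\alpha n\rfloor$. For an array $y=(y_{ij})_{i<j}$, put
$$X_A(y)=\frac2{\sqrt n}\sum_{i<j}y_{ij}(\mathbf u_A)_i(\mathbf u_A)_j,\qquad\Phi(y)=\frac1\beta\log\sum_{|A|=k}e^{\beta X_A(y)}.$$
Then $|\Phi-\max_AX_A|\le n/\beta$ and $\partial^3\Phi/\partial y_{ij}^3=O(\beta^2n^{-3/2})$. The variables $y_{ij}=(M_{ij}-p)/\sqrt{p(1-p)}$ have mean $0$, variance $1$ and third absolute moment $O(p^{-1/2})$. By Taylor's formula, replacing them one at a time by standard Gaussians changes $\mathbb E\Phi$ by $O(\beta^2n/\sqrt d)$ in total.

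Take $\beta=d^{1/6}$. The diagonal of $\Gamma$ contributes only $O(n)$ to the expected maximum in (1.2), so $\mathbb E\max_AX_A=(\mathcal P(\alpha)+o(1))n$. The variance of this maximum is $O(n)$ by the Efron–Stein inequality. Since $H(A)=(w/n)X_A(y)+O(n)$, we obtain the first half of (2.6) for this $k$. Replacing $y$ by $-y$ gives the second half. By (2.3) and (2.4), uniformity in $k$ follows from finite grids of values of $\alpha$. ∎

### 2.3 Connection between $\sigma(G)$ and lattice points

The following lemma shows that a small reserve of vertices can correct both $e(A)$ and $\operatorname{vol}(A)$ exactly.

**Lemma 6.** *Assume (1.4) and fix $\zeta,C>0$. There is $\kappa>0$ such that the following holds for large $n$. Let $V=U\sqcup R$. Let the edges inside $U$ and inside $R$ be given, with $\|M_R-pJ\|\le C\sqrt d$ for the adjacency matrix $M_R$ of $G[R]$. Join each pair in $U\times R$ independently with probability $p$. Let $B$ be a fixed set for which $U\cap B$, $U\setminus B$, $R\cap B$ and $R\setminus B$ all have at least $\zeta n$ elements.*

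*Then with probability at least $1-e^{-\kappa n}$, for all integers $i,j$ with $|i|,|j|\le\kappa n\sqrt d$ there is a set $A$ with*
$$A\cap U=B\cap U,\quad|A|=|B|,\quad e(A)=e(B)+i,\quad\operatorname{vol}(A)=\operatorname{vol}(B)+j.$$

*Proof.* First fix a set $A$ with $A\cap U=B\cap U$ and $|A|=|B|$, and integers $i,j$ with $|i|,|j|\le\sqrt d$. The vectors $\xi_x=(d_A(x),d_x)$, $x\in R$, are independent. Exchanging $x\in R\cap A$ for $y\in R\setminus A$ changes $(e(A),\operatorname{vol}(A))$ by
$$\xi_y-\xi_x-(M_{xy},0).$$
We claim that some exchange produces the change $(i,j)$, except with probability $e^{-c_0n}$, where $c_0>0$ is a constant.

For $T\subset R$ we have $\sum_{x\in R}(d_T(x)-p|T|)^2\le C^2dn$. Call $x\in R$ *regular* if $|d_T(x)-p|T||\le2C\sqrt{d/\zeta}$ for both $T=R\cap A$ and $T=R\setminus A$. At most $\zeta n/2$ vertices of $R$ are not regular. So each of these two sets contains at least $\zeta n/2$ regular vertices.

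Let $\Box_t$ be the set of integer points within sup-distance $t\sqrt d$ of $(p|A|,d)$. The numbers $d_{U\cap A}(x)$ and $d_{U\setminus A}(x)$ are independent binomials with variances of order $d$. By the de Moivre–Laplace local limit theorem, there is a constant $c_1\in(0,1)$ with
$$\mathbb P(\xi_x=\xi)\ge c_1/d\qquad\text{for all regular }x\text{ and all }\xi\in\Box_3 .$$

Reveal $\xi_x$ for the regular $x\in R\cap A$, one at a time. We have $|\Box_1|\ge2d$. So while fewer than $d$ points of $\Box_1$ have been hit, the next vector hits a new one with probability at least $c_1$. By Chernoff's bound, except with exponentially small probability, at least $\min(d,c_1\zeta n/4)\ge c_2d$ points are hit, where $c_2=c_1\zeta/4$.

Condition on such an outcome. For each regular $y\in R\setminus A$, the vectors $\xi_x+(i+M_{xy},j)$ include at least $c_2d/2$ distinct points of $\Box_3$. Hence $\xi_y$ equals one of them with probability at least $c_1c_2/2$, independently for different $y$. The claim follows.

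Now choose $\theta>0$ so small that at most $e^{c_0n/3}$ sets satisfy $|A\triangle B|\le2\theta n$. There are at most $9n$ pairs $(i,j)$. With probability at least $1-e^{-c_0n/2}$, the claim holds for all these sets and pairs at once. Starting from $B$, we can then make $\lfloor\theta n\rfloor$ successive exchanges with prescribed effects. They realize every total change whose coordinates are at most $\lfloor\theta n\rfloor\lfloor\sqrt d\rfloor$ in absolute value. ∎

**Theorem 1.** *Assume (1.4) and fix $\varepsilon>0$. Whp $G=G(n,p)$ has the following properties.*

1. *Every nonzero eigenvalue equals $1-2a/q$ for some integers $a,q$ with*
$$0<q/\delta\le\tfrac12,\qquad|2a-q^2/\delta|\le(\mathcal P(q/\delta)+\varepsilon)w .$$
2. *The number $1-2a/q$ is an eigenvalue for all integers $a,q$ with*
$$\varepsilon\le q/\delta\le\tfrac12-\varepsilon,\qquad|2a-q^2/\delta|\le(\mathcal P(q/\delta)-\varepsilon)w .$$

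*Proof.* By (2.4), $\operatorname{vol}(A)/\delta=|A|/n+o(1)$. So (1) follows from Lemmas 1, 4 and 5.

For (2), fix a small $\rho>0$, depending on $\varepsilon$, with $\rho\le\min\{\frac15,\frac12\eta(\varepsilon/2)\}$. Let $R$ consist of the last $r=\lfloor\rho n\rfloor$ vertices, and let $R_l$ consist of the first $l$ vertices of $R$. Put $U=V\setminus R$ and $m=|U|$.

*Step 1: paths of cuts.* Reveal $G[U]$, which is a copy of $G(m,p)$. We may assume that it satisfies Lemma 5. Write $H_U$ for its function $H$. For each integer $k$ with $\alpha:=k/m\in[\varepsilon/2,\frac12-\varepsilon]$, choose $k$-subsets $A_{k,0},\dots,A_{k,n}$ of $U$ as follows. The first minimizes $H_U$ among $k$-subsets, the last maximizes it, and consecutive sets differ by at most one exchange.

*Step 2: removing exceptional vertices.* Start from the cut $(A_{k,t},U\setminus A_{k,t})$ of $G[U]$. While some vertex has fewer than $\frac34\alpha pm$ neighbours on its own side, move it to the other side. Each move reduces the cut by at least $(1-\frac32\alpha-o(1))pm$.

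On the other hand, every cut $(S,U\setminus S)$ has $p|S|(m-|S|)+O(n\sqrt d)$ edges. So $s$ moves reduce the cut by at most $spm(1-2\alpha+s/m)+O(n\sqrt d)$. If $s$ moves are possible, it follows that
$$spm\big(\alpha/2-s/m-o(1)\big)\le O(n\sqrt d).$$
This fails for $s=\lceil nd^{-1/4}\rceil$. The process therefore stops after $o(n)$ moves, at a set $\tilde A_{k,t}$. All these sets depend only on $G[U]$.

*Step 3: the remaining edges.* Reveal $G[R]$, and then the edges between $U$ and $R$. Whp the following hold simultaneously.

- $G$ satisfies Lemma 5.
- For all $k,t$, every vertex of $R$ has at least $\frac34\alpha pm$ neighbours in each of $\tilde A_{k,t}$ and $U\setminus\tilde A_{k,t}$. By Chernoff's bound, this fails with probability at most $n^3e^{-cd}$ for a constant $c>0$.
- The conclusion of Lemma 6 holds for each of the at most $n^3$ sets $\tilde A_{k,t}\cup R_l$ with $\varepsilon r/4\le l\le r/2$.

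Since $\frac34pm\ge\frac35d$, Lemma 3 now applies to every set $A$ with $A\cap U=\tilde A_{k,t}$. It remains to find such a set with $e(A)=a$ and $\operatorname{vol}(A)=q$.

*Step 4: reaching $(a,q)$.* Let $(a,q)$ be as in (2), and take $k=\lfloor mq/\delta\rfloor$. Then $q=(\alpha n+o(n))d$. The volume of $\tilde A_{k,t}\cup R_l$ is $(\alpha m+l+o(n))d$, and it increases with $l$ in steps of at most $2d$. So for each $t$ there is $l(t)=\alpha r+o(n)$ such that $B_t=\tilde A_{k,t}\cup R_{l(t)}$ satisfies
$$|\operatorname{vol}(B_t)-q|\le2d .$$

We have $|B_t\triangle B_{t+1}|=o(n)$, so $H(B_{t+1})-H(B_t)=o(w)$ by (2.3). The vector $\mathbf u_{B_t}$ lies within distance $\sqrt r+o(\sqrt n)$ of $\mathbf 1_{A_{k,t}}-\alpha\mathbf 1_U$. Hence (2.3) also gives
$$|H(B_t)-H_U(A_{k,t})|\le C'\sqrt\rho\,w,$$
where $C'$ does not depend on $\rho$. The extreme values of $H_U$ are $\pm(\mathcal P(q/\delta)+o(1))(1-\rho)^{3/2}w$. If $\rho$ was chosen small enough, we obtain
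$$H(B_0)\le2a-q^2/\delta\le H(B_n).$$

Consequently $H(B_t)=2a-q^2/\delta+o(w)$ for some $t$. By (2.5), $e(B_t)=a+o(w)$. The errors in $e(B_t)$ and $\operatorname{vol}(B_t)$ are both $o(n\sqrt d)$, so Lemma 6 removes them without changing $B_t\cap U$. ∎

## 3 Distribution of the eigenvalues

Theorem 1 reduces the study of $\sigma(G)$ to arithmetic. Put
$$\mathcal L=\{(a,q)\in\mathbb Z^2:\ 0<q\le\delta/2,\ |2a-q^2/\delta|\le\mathcal P(q/\delta)w\},\qquad\Sigma=\{1-2a/q:(a,q)\in\mathcal L\}.$$
The two regions in Theorem 1 differ by $O(\varepsilon\delta w)$ lattice points, and $\mathcal L$ lies between them. Hence whp
$$|\sigma(G)\triangle\Sigma|=o(\delta w),\qquad\delta=(1+o(1))nd.\tag{3.1}$$
The arguments in this section are deterministic consequences of (3.1). Note that $\delta/w\asymp\sqrt d\to\infty$.

### 3.1 Density

**Lemma 7.** *All but $o(\delta w)$ points of $\mathcal L$ share their ratio $a/q$ with no other point of $\mathcal L$.*

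*Proof.* Only $O(\varepsilon\delta w)$ points have $q<\varepsilon\delta$. Suppose that $q\ge\varepsilon\delta$ and that $a/q=a'/q'$ for another point $(a',q')\in\mathcal L$. With $C=\max\mathcal P$, we have $|q-q'|/\delta\le Cw(1/q+1/q')$, and so
$$qq'|q-q'|\le C\delta^2w .$$
Both $q'$ and $|q-q'|$ are positive multiples of $q/g$, where $g=\gcd(a,q)$. Therefore $g\ge g_0:=(\varepsilon^3\delta/(Cw))^{1/2}$, and $g_0\to\infty$. The number of such points is at most
$$\sum_{g_0\le g\le\delta}\frac\delta g\Big(\frac{Cw}g+1\Big)=O\Big(\frac{\delta w}{g_0}+\delta\log\delta\Big)=o(\delta w).$$
Let $\varepsilon\to0$. ∎

**Theorem 2.** *Under (1.4), the limit (1.3) holds for every fixed interval $\mathcal J$. In particular, whp*
$$|\sigma(G)|=(c+o(1))\,n^{7/2}p^{3/2}(1-p)^{1/2},\qquad c=\int_0^{1/2}\mathcal P(\alpha)\,d\alpha>0 .$$

*Proof.* By (3.1) and Lemma 7, we may count points of $\mathcal L$ in place of eigenvalues. Each $q$ occurs in $\mathcal P(q/\delta)w+O(1)$ points. For $q\ge\varepsilon\delta$, these points satisfy $1-2a/q=1-q/\delta+o(1)$. Sum over $q$, let $\varepsilon\to0$, and use $\mathcal P(1-\alpha)=\mathcal P(\alpha)$. Finally, $\delta w=(1+o(1))n^{7/2}p^{3/2}(1-p)^{1/2}$. ∎

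### 3.2 Spacings

Near a given eigenvalue, the denominators $q$ fill an interval of length of order $w$, at height of order $\delta$. We analyse such fractions between two Farey neighbours, by the lattice argument that underlies the three-gap theorem [14].

Recall that consecutive Farey fractions $a_1/q_1<a_2/q_2$ of order $N$ satisfy $a_2q_1-a_1q_2=1$ and $q_1,q_2\le N<q_1+q_2$. A fixed subinterval of $[0,1]$ of length $\ell>0$ contains $(3/\pi^2+o(1))\ell N^2$ such pairs. For these pairs, the empirical distribution of $(q_1/N,q_2/N)$ converges weakly to $2\,du\,dv$ on $\Omega$ [20, Theorem 1.3].

**Lemma 8.** *Let $a_1/q_1<a_2/q_2$ be consecutive Farey fractions of order $N$, and let $Q$ be a positive integer. Let $Z$ be the set of fractions $a/q$, not necessarily reduced, which lie strictly between them and have $Q\le q<Q+N$. Suppose that $N\to\infty$, $Q/N\to\infty$ and $(q_1/N,q_2/N)\to(u,v)\in\Omega$, with $u/v$ irrational. Then for bounded continuous $f$,*
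$$\frac NQ\sum_{x<x'\text{ consecutive in }Z}f\big(QN(x'-x)\big)\longrightarrow\Psi_f(u,v).$$

*Proof.* Write integer vectors as $(a,q)=m_1(a_1,q_1)+m_2(a_2,q_2)$ with $m_1,m_2\in\mathbb Z$. For each integer $k$, exactly one vector has $m_2-m_1=k$ and $r_k:=q-Q\in[0,q_1+q_2)$. Passing from $k$ to $k+1$ lowers $m_1$ by one if $r_k\ge q_1$, and raises $m_2$ by one otherwise. In particular,
$$r_{k+1}\equiv r_k+q_2\pmod{q_1+q_2}.\tag{3.2}$$

The ratio $a/q$ lies strictly between the two Farey fractions exactly when $m_1,m_2\ge1$. Since
$$m_1=\frac{q-kq_2}{q_1+q_2},\qquad m_2=\frac{q+kq_1}{q_1+q_2},$$
this happens for $k$ in an interval with endpoints $-Q/q_1+O(1)$ and $Q/q_2+O(1)$. On this interval $a/q$ increases strictly with $k$. The number $\tau_k=m_2q_2/q$ is, up to $o(1)$, the relative position of $k$ in the interval.

The elements of $Z$ correspond to the indices with $r_k<N$. The successor $x'=a'/q'$ of $x=a/q$ in $Z$ is found as follows.

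| Range of $r_k$ | Change of $(m_1,m_2)$ | $qq'(x'-x)$ | $QN(x'-x)$, up to $o(1)$ |
|---|---|---|---|
| $[q_1,N)$ | $(-1,0)$ | $m_2$ | $\tau_k/v$ |
| $[0,N-q_2)$ | $(0,1)$ | $m_1$ | $(1-\tau_k)/u$ |
| $[N-q_2,q_1)$ | $(-1,1)$ | $m_1+m_2$ | $\tau_k/v+(1-\tau_k)/u$ |

In the last row, $r_{k+1}\ge N\ge q_1$ and $r_{k+2}<q_2\le N$, so exactly one index is skipped.

The rotation number in (3.2) tends to the irrational number $v/(u+v)$. So for each fixed integer $h\ne0$, the sums of $\exp(2\pi\mathrm ihr_k/(q_1+q_2))$ over intervals of indices stay bounded. By Weyl's criterion, the points $(\tau_k,r_k/N)$ become equidistributed in $[0,1]\times[0,u+v]$. There are $(1+o(1))\frac QN\frac{u+v}{uv}$ of them, and summing over the three rows gives $\Psi_f(u,v)$. ∎

**Theorem 3.** *Assume (1.4). Let $\mu_1<\dots<\mu_K$ be the eigenvalues of $\Delta_1$ on $G(n,p)$, and put*
$$s_j=\delta w\,\mathcal P(\mu_j)(\mu_{j+1}-\mu_j).$$
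*The empirical distribution of $s_1,\dots,s_{K-1}$ converges weakly to $\nu$, in probability.*

*Proof.* All the measures have mass one. It therefore suffices to show that
$$\liminf K^{-1}\sum_jf(s_j)\ge\int f\,d\nu$$
for every Lipschitz $f\ge0$ with compact support.

Fix small $\varepsilon,\gamma>0$. Implied constants may depend on $f$ and $\varepsilon$. Divide $[\varepsilon,\frac12-\varepsilon]$ into finitely many intervals, on each of which $\alpha$ and $\mathcal P(\alpha)$ vary by a factor of at most $1+\gamma$. Fix one such interval $\mathcal J$ and a point $\alpha\in\mathcal J$. We use the variable $x=(1-\mu)/2$ and consider the eigenvalues with $2x\in\mathcal J$.

Put $N=\lfloor2w\mathcal P(\alpha)/\alpha\rfloor$. For each pair of consecutive Farey fractions of order $N$ in $\frac12\mathcal J$, form the set $Z$ of Lemma 8 with $Q=\lfloor2\delta a_1/q_1-N/2\rfloor$. Let $Z_{\mathcal J}$ be the union of these sets.

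We compare $Z_{\mathcal J}$ with the spectrum. For $x=a/q$, the inequality defining $\mathcal L$ reads
$$|q-2x\delta|\le w\,\frac{\mathcal P(q/\delta)}{q/\delta}.$$
A point of $\mathcal L$ with $2x\in\mathcal J$ and $q\le\varepsilon\delta/2$ has $q=O(w)$. There are only $O(w^2)=o(\delta w)$ such points, and we discard them. The other points satisfy $q/\delta=2x+o(1)$. We also discard the $O(N^2)$ Farey fractions themselves and the two incomplete Farey intervals at the ends, at a further cost of $o(\delta w)$ points.

Every Farey interval has length at most $1/N$, and $\delta/N=o(N)$. Thus the remaining ratios from $\mathcal L$ and the set $Z_{\mathcal J}$ both lie between the two sets of fractions defined by
$$|q-2x\delta|\le(1\pm3\gamma)N/2 .$$
These two sets differ by $O(\gamma w)$ numerators for each of $O(|\mathcal J|\delta)$ denominators. By (3.1), the spectrum in this range and $Z_{\mathcal J}$ differ by $O(\gamma|\mathcal J|\delta w)$ points.

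Inserting or deleting a point affects $O(1)$ gaps. Also $QN=(1+O(\gamma))\,2\delta w\mathcal P(\mu)$ throughout the range, and gaps in $\mu$ are twice the gaps in $x$. Hence
$$\sum_{j:\,1-\mu_j\in\mathcal J}f(s_j)\ge\sum_Z\ \sum_{x<x'\text{ consecutive in }Z}f\big(QN(x'-x)\big)-O(\gamma|\mathcal J|\delta w).$$

Choose the Farey pair uniformly at random. By Skorokhod's representation theorem, we may assume that $(q_1/N,q_2/N)$ converges almost surely to a uniform point of $\Omega$. That point has irrational ratio almost surely. Lemma 8 and Fatou's lemma show that, for large $n$, the double sum is at least
$$(1-O(\gamma))\cdot\frac3{\pi^2}\frac{|\mathcal J|}2N^2\cdot\frac{\alpha\delta}N\cdot2\iint_\Omega\Psi_f=(1-O(\gamma))\,|\mathcal J|\,\mathcal P(\alpha)\,\delta w\int f\,d\nu .$$
Sum over $\mathcal J$ and divide by $K=(1+o(1))\delta w\int_0^{1/2}\mathcal P$. Letting $\gamma\to0$ and then $\varepsilon\to0$ completes the proof. ∎

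## 4 Extremal graphs

We return to the estimates of [3]. Let $\operatorname{gap}(G)$ be the least distance between two distinct eigenvalues.

**Theorem 4.** *Every graph with at least two edges satisfies $\operatorname{gap}(G)\ge2/|E|^2$. Under (1.4), whp $G(n,p)$ satisfies $\operatorname{gap}(G)=(2+o(1))/|E|^2$. Consequently, the minimum of $\operatorname{gap}(G)$ over connected graphs on $n$ vertices is $(8+o(1))n^{-4}$.*

*Proof.* By Lemma 1, nonzero eigenvalues have the form $1-2a/q$ with $q\le|E|$. Two of them differ by at least $2/(qq')$, and each is at least $1/|E|\ge2/|E|^2$.

For the second statement, fix an integer $t\ge1$, and put
$$\alpha=\frac{2t}{4t+1},\qquad(a_l,q_l)=\big(1+lt,\ 4+l(4t+1)\big).$$
Then $a_lq_{l+1}-a_{l+1}q_l=1$. Choose $l$ with $q_l=\alpha\delta+O(1)$. The points with indices $l$ and $l+1$ both satisfy $2a-q^2/\delta=O(1)$. Since $\mathcal P(\alpha)>0$, Theorem 1 shows that whp both give eigenvalues. Their distance is
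$$\frac2{q_lq_{l+1}}=\frac{2+o(1)}{(2\alpha|E|)^2}.$$
Let $t\to\infty$.

The last statement follows from $|E|\le\binom n2$ and from taking a constant $p$ arbitrarily close to $1$. ∎

For $G(n,\frac12)$, the strip in Theorem 1 has width of order $n^{3/2}$. A weak community structure widens it to order $n^2$.

**Theorem 5.** *The maximum of $|\sigma(G)|$ over connected graphs on $n$ vertices is $\Theta(n^4)$.*

*Proof.* The upper bound follows from Theorem 4.

For the lower bound, let $p=\frac12$ and $\rho=\min\{\frac1{100},\frac14\eta(\frac15)\}$. Write $V=U_1\sqcup U_2\sqcup R$ with $|U_1|=|U_2|=\lfloor(1-\rho)n/2\rfloor$, and put $U=U_1\cup U_2$ and $\chi=\mathbf 1_{U_1}-\mathbf 1_{U_2}$. Join $i$ and $j$ independently with probability $\frac12+\rho\chi_i\chi_j$. Whp the graph is connected, $d_i=(1+o(1))n/2$ for all $i$, and
$$\|M-\tfrac12J-\rho\chi\chi^T\|=O(\sqrt n).\tag{4.1}$$
The last estimate is the usual norm bound for a symmetric matrix with bounded independent centred entries. In particular $\|M-\frac12J\|\le\eta(\frac15)d$.

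Let $B_{k,l}$ consist of the first $k$ vertices of $U_1$, the first $l$ vertices of $U_2$, and the first $\lfloor|R|/2\rfloor$ vertices of $R$. Consider those sets with $\alpha:=|B_{k,l}|/n\in[\frac15,\frac3{10}]$. Whp the conclusion of Lemma 6 holds for all of them. By Hoeffding's inequality, whp every vertex also has at least $(1-2\rho-o(1))\alpha d$ neighbours on each side of each of these cuts. Changes inside $R$ affect these numbers by at most $\rho n+2$. So Lemma 3 applies to every set produced by Lemma 6.

Fix an integer $q\in[0.11n^2,0.14n^2]$. For each integer $0\le k\le n/10$, choose $l(k)$ so that $B_k=B_{k,l(k)}$ has volume within $n$ of $q$. The degree estimate gives
$$|B_k|=2q/n+o(n),\quad l(0)\ge0.21n,\quad l(k)=l(0)-k+o(n),\quad l(k+1)-l(k)=O(1).$$
By (4.1),
$$2e(B_k)=\tfrac12|B_k|^2+\rho(k-l(k))^2+o(n^2).$$
As $k$ increases, $e(B_k)$ moves in steps of size $O(n)$, and it falls in total by at least $\rho n^2/50$. Lemma 6 corrects errors up to a constant times $n^{3/2}$. Hence there are $L=\lfloor\rho n^2/50\rfloor$ consecutive integers $a$ for which $1-2a/q$ is an eigenvalue.

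Let $L'\asymp n^2$ be the number of choices of $q$. Among the $LL'$ resulting pairs $(a,q)$, the number that are not coprime is at most
$$\sum_{2\le g\le n^2}\Big(\frac Lg+1\Big)\Big(\frac{L'}g+1\Big)\le\Big(\frac{\pi^2}6-1\Big)LL'+O(n^2\log n).$$
For large $n$, at least $LL'/3$ pairs are therefore coprime, and these give distinct eigenvalues. ∎

## 5 Conclusions and discussions

On a random graph, the spectrum of $\Delta_1$ is determined up to a vanishing proportion by $n$, $p$ and the number of edges. A spin glass ground state energy fixes the width of the strip of admissible pairs $(e(A),\operatorname{vol}(A))$, and hence the density of the eigenvalues. Away from the boundary of the strip every lattice point gives an eigenvalue, so the spacings are arithmetic.

The minimax principle accounts for only an $O(n^{-5/2})$ proportion of the spectrum of almost every graph. Moreover, by Theorem 1 every fixed rational number in $(\frac12,1)$ is whp an eigenvalue. The inverse power and cell descent methods [1, 3] converge to eigenvectors, but on a typical graph this property alone says little about the quality of the cut.

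Our results do not describe the eigenvalues nearest to the Cheeger constant, and they do not cover bounded average degree. We also do not know whether $n^{-4}\max_G|\sigma(G)|$ converges.
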